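# Blind Alignment of Rigid Parts by Geometric Impedance Control on SE(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robotic assembly usually requires the pose of the part in the hand to be known. We show that geometric impedance control can compensate for a large grasp error without measuring it, using constant gains, a reference fixed in advance, and a flat table. We assume a rigid grasp, access to the part from every side, a uniformly nonsingular manipulator, stiff passive contact, and sufficiently high damping. The friction coefficient and the dissipative impact law are arbitrary. We first prove that pushing against the table approximates any Lipschitz feedback law that turns the part according to the shape and orientation of its convex hull, apart from spin about an axis of revolution. A part of any shape can then be brought arbitrarily close to a known pose, up to the symmetries of its hull, from any compact set of grasps that avoids a closed null set. For an asymmetric hull, this covers any bounded offset and rotation errors up to any angle below $\pi$. The angle $\pi$ is impossible if the motion depends continuously on the grasp. For a hull with finitely many symmetries, accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ pushes, with a non-explicit constant.

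## 1. Introduction

Compliance has long served as a substitute for perception. It lets contact forces correct a small misalignment during insertion (Whitney, 1982), and it underlies both fine-motion planning (Lozano-Pérez et al., 1984) and impedance control (Hogan, 1985).

Building on Bullo and Murray (1999), Seo et al. (2023) formulated impedance control with a left-invariant error on $SE(3)$. Their motivation was assembly, for which they expected a geometrically consistent error to be essential. Their theorems, however, concern motion without external force. It is therefore natural to ask how much uncertainty this controller can remove through contact.

The removal of large pose uncertainty is studied in sensorless manipulation (Erdmann and Mason, 1988). Goldberg (1993) proved that a parallel-jaw gripper can orient any polygon up to symmetry, and Böhringer et al. (2000) oriented planar parts with force fields. In space, the closest result known to us is that of Berretty et al. (2002), who orient any asymmetric polyhedron with a jaw made of two orthogonal planes. Mannam et al. (2019) gave empirical evidence that random open-loop actions reduce pose uncertainty. Recently, Bronars et al. (2026) learned a policy that inserts a peg held in an unknown grasp by reacting to proprioceptive signals.

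To our knowledge, no guarantee has been available for arbitrary spatial shapes held by a manipulator with inertia, friction and impacts. This paper gives one for the control law of Seo et al. (2023), under Assumptions 1 and 2 below and for high damping. The feedback only renders a constant spring and damper. Nothing about the part or the contact is estimated, and the reference never branches. The results are the following.

1. One reference reproduces, to any accuracy, the rotation that a given feedback law would produce if it could see the convex hull of the part. It does so simultaneously for a compact family of shapes and grasps (Theorem 7).
2. One reference aligns every part in a finite list with noncongruent hulls, up to hull symmetry, from any compact set of grasps that avoids a closed null set (Theorem 8). Under continuous dependence on the grasp, an exceptional set is unavoidable in general (Proposition 10).
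3. For one part whose hull has finitely many symmetries, the number of pushes is logarithmic in the accuracy (Theorem 9).

The mechanical models of the earlier orienting theorems differ from ours, and those theorems provide plans that can be computed efficiently. Ours is an existence result.

The mechanism is specific to the geometric velocity error. When this error vanishes, the whole pose error $g_d^{-1}g$ is frozen, however the reference moves, so the damper acts as a memory. We use its translational part to add up measurements of the hull, and unilateral contact to compare the sum with a threshold. The density of such ridge functions, proved through exponentials, is classical (Diaconis and Shahshahani, 1984). Steering a continuum of states by approximating vector fields is familiar from ensemble control (Agrachev and Sarychev, 2022). The new steps are to realize these operations with a plane and to cancel the torques that they create.

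Section 2 describes the model. Section 3 proves the emulation theorem, and Section 4 applies it to alignment and assembly. Section 5 concludes. Two mechanical estimates are derived in Appendix A.

## 2. Manipulator and Contact Model

### 2.1 Closed-Loop Dynamics

Let $g=(R,p)\in SE(3)$ be the hand pose, with body velocity $\hat V^b=g^{-1}\dot g$. The operational space dynamics are

$$\tilde M\dot V^b+\tilde CV^b+\tilde G=\tilde T+\tilde T_e .$$

For a $C^2$ reference $g_d=(R_d,p_d)$, define $E=g_d^{-1}g=(R_e,p_e)$, $V_d^*=\mathrm{Ad}_{E^{-1}}V_d^b$ and $e_V=V^b-V_d^*$. Then

$$\dot E=E\hat e_V. \tag{1}$$

The potential of Seo et al. (2023) is $P=\mathrm{tr}(K_R(I-R_e))+\frac12p_e^TK_pp_e$, and its elastic wrench $f_g(E)$ satisfies $\dot P=f_g^Te_V$. Their control law

$$\tilde T=\tilde M\dot V_d^*+\tilde CV_d^*+\tilde G-f_g-K_de_V$$

gives

$$\tilde M\dot e_V+\tilde Ce_V+K_de_V+f_g=\tilde T_e. \tag{2}$$

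We allow any constant $K_p,K_R\succeq0$ and take

$$K_d=\beta D,\qquad D=\mathrm{blkdiag}(I_3,\kappa I_3),$$

with constants $\beta,\kappa>0$. Motions start from $E=I$, $e_V=0$.

**Assumption 1.** Along the motion, $\tilde M$ is absolutely continuous, $\dot{\tilde M}=\tilde C+\tilde C^T$, and for some constant $\bar m$,

$$\bar m^{-1}I\preceq\tilde M\preceq\bar mI,\qquad \|\tilde C\|\le\bar m(1+|V^b|).$$

This is a uniform version of the nonsingularity assumption of Seo et al. (2023). It always holds for a fully actuated rigid body. For a serial arm it is a real restriction, because the hand will be turned through large angles.

### 2.2 Convex Hulls

The part is a compact set fixed in the hand. Let $B_h$ be its convex hull in hand coordinates. This set encodes both the shape and the grasp, and it is unknown.

We know only that $B_h\in\mathcal B$, where $\mathcal B$ is a family of nonempty compact convex sets that is compact in the Hausdorff metric and closed under rotations about the origin. Its members lie in a ball of radius $\rho$ about the origin. For example, $\mathcal B$ may consist of all nonempty compact convex subsets of that ball.

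For $B\in\mathcal B$, let $h_B(v)=\max_{r\in B}v\cdot r$ be the support function. For a unit vector $n$, define the face and its set of moments by

$$F_B(n)=\{r\in B:n\cdot r=h_B(n)\},\qquad m_n(B)=\{r\times n:r\in F_B(n)\}.$$

We use three standard facts (Schneider, 2014).

- The set $m_n(B)$ is compact and convex, and it has a closed graph in $(n,B)$.
- For $A\in SO(3)$, we have $A\,m_n(A^TB)=m_{An}(B)$.
- For each $B$ and almost every $n$, the face is a single point, and then

$$\frac{d}{dt}\Big|_{t=0}h_{e^{t\hat\omega}B}(n)=\omega\cdot m_n(B). \tag{3}$$

### 2.3 Contact

The table is the half-space $\{x:z\cdot x\ge0\}$, where $z$ is a unit vector. To include impacts, we let $V^b$ have bounded variation and replace $\tilde T_e\,dt$ by a vector measure $d\Pi$ (Moreau, 1988). A bar over a velocity denotes the mean of its one-sided limits.

**Assumption 2.** Only the part touches the table. For a friction bound $\mu\ge0$ and a tolerance $\delta\ge0$:

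- **(C1)** $z\cdot x\le\delta$ for all $x\in gB_h$.
- **(C2)** $d\Pi=w\,d\nu$ for a measure $\nu\ge0$. For $\nu$-almost every $t$, $w(t)$ is a convex combination of body wrenches of forces $-z+f$, with $f\perp z$ and $|f|\le\mu$, applied at points $x\in gB_h$ with $z\cdot x\ge-\delta$.
- **(C3)** $\int_I\bar V^b\cdot d\Pi\le\delta\beta$ for every time interval $I$.

For $\delta=0$, this includes rigid contact with Coulomb friction and impacts that create no energy. A positive $\delta$ allows a slightly compliant table. A solution of (1) and (2) satisfying both assumptions is called *admissible*. Uniqueness is not required.

We say that a bound holds *for high damping* if, for all $K_p,K_R,\bar m,\mu$, there are $\beta_0,\delta_0>0$ such that it holds for every admissible motion with $\beta\ge\beta_0$ and $\delta\le\delta_0$. The thresholds must be uniform over the hulls and grasps in question.

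## 3. Feedback Emulation on SE(3)

### 3.1 Push Map Derivation

A *quasi-static motion* is an absolutely continuous solution of (1), with $E(0)=I$, that satisfies (C1) with $\delta=0$ and, almost everywhere,

$$De_V=\ell w,\qquad \ell\ge0,\qquad V^b\cdot De_V\le0. \tag{4}$$

Here $w$ is as in (C2) with $\delta=0$. Out of contact, $\ell=0$ and $e_V=0$.

**Lemma 1.** *Fix a reference on $[0,t_f]$ and the constants $\kappa,K_p,K_R,\bar m,\mu$. Suppose that all quasi-static motions on initial subintervals, for all hulls in $\mathcal B$, satisfy a common bound $|p_e|\le\varrho$. Consider admissible motions with $\beta\to\infty$, $\delta\to0$ and hulls converging to $B_h$. Along a subsequence, $E$ converges uniformly to a quasi-static motion of $B_h$.*

*If the reference is prolonged over a compact interval, then $E(t)-E(t_f)\to0$ uniformly for as long as no further contact force acts.*

The proof is in Appendix A.1.

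In the desired frame, the hull is $B+p_e$, where $B=R_eB_h$. The table has normal $R_d^Tz$ and lies at level $-z\cdot p_d$. A *push* $(n,c)$ is the following piece of reference.

1. At a parking level where the part is clear of the table, turn the desired frame about its origin until $R_d^Tz=n$.
2. Translate it along $z$ until the level is $c$.
3. Translate it back to the parking level.

The pieces are joined with zero velocity and acceleration. We write $\dot R_e=\hat\omega R_e$.

**Lemma 2.** *Let $\theta=\rho^2/\kappa\le\frac12$. During a push $(n,c)$, every quasi-static motion satisfies, almost everywhere,*

$$\dot p_e=-\ell n+F_t,\qquad \kappa\omega\in-\ell\,m_n(B)+\tau_t, \tag{5}$$

$$|\omega|\le\rho\ell/\kappa,\qquad |F_t|\le\theta\ell,\qquad |\tau_t|\le2\rho\sqrt\theta\,\ell. \tag{6}$$

*The protrusion $d=n\cdot p_e+h_B(n)-c$ satisfies $|\dot d+\ell|\le\theta\ell$, and $\ell=0$ when $d<0$. It moves from its initial value $d_0$ to $\min(d_0,0)$. With $\lambda=(d_0)_+$, we have $|\int\ell\,dt-\lambda|\le2\theta\lambda$.*

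The derivation is in Appendix A.2. None of these bounds involves $\mu$.

As $\kappa\to\infty$, a push leaves $B$ fixed and acts on the position by the *ideal push*

$$p\mapsto p-\lambda n,\qquad \lambda=(n\cdot p+h_B(n)-c)_+ . \tag{7}$$

This map is Lipschitz in $(B,p)$. We call $\lambda$ the depth of the push.

### 3.2 Torques Generated by Cycles of Pushes

This subsection concerns ideal pushes. For an orthonormal frame $a=(a_1,a_2,a_3)$ and any $L\ge0$, a *reset* consists of the three pushes $(-a_i,-L)$ followed by the three pushes $(a_i,0)$. It sends every position to the *home position*

$$p_a(B)=-\sum_{i=1}^3h_B(a_i)\,a_i,$$

at which the hull is nested in the corner of an octant. For the standard frame we write $p_0(B)$.

A *cycle* $\mathcal C$ is a finite list of pushes $(n_j,c_j)$ that ends with a reset. Run it from the home position of that reset, and let $\lambda_j(B)$ be the depths. Its *torque* is the compact convex set

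$$\Gamma_{\mathcal C}(B)=-\sum_j\lambda_j(B)\,m_{n_j}(B). \tag{8}$$

Rotating all normals by $A$ gives a cycle with torque $A\,\Gamma_{\mathcal C}(A^TB)$.

A push in a cycle is *full* if the argument of $(\cdot)_+$ in (7) is nonnegative for every $B\in\mathcal B$. Lowering $c$ makes a push full, and raising $L$ makes a reset full. A cycle is full if all its pushes are.

Let $\mathcal W$ be the set of continuous maps $X:\mathcal B\to\mathbb R^3$ with the following property: for every $\eta>0$, some finite nonnegative combination of cycle torques lies entirely within distance $\eta$ of $X(B)$, for every $B$. This is a uniformly closed convex cone.

For a continuous function $\chi$ on $SO(3)$, define

$$(\chi*Y)(B)=\int_{SO(3)}\chi(A)\,A\,Y(A^TB)\,dA .$$

Cycle torques are single-valued almost everywhere on each rotation orbit, so $\chi*\Gamma_{\mathcal C}$ is a well-defined vector. It is continuous in $B$ by the closed graph property and dominated convergence.

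Let $\mathcal V$ be the set of bounded measurable $Y$ such that $\chi*Y\in\mathcal W$ for every continuous $\chi\ge0$. Values on null subsets of orbits are ignored. This is also a uniformly closed convex cone. Taking for $\chi$ an approximate identity shows that **every continuous element of $\mathcal V$ lies in $\mathcal W$**.

**Lemma 3.** *Every cycle torque lies in $\mathcal V$.*

**Proof.** Let $\chi\ge0$, and choose finitely supported nonnegative measures $\chi_i$ converging weakly to $\chi\,dA$. The sets $\int A\,\Gamma(A^TB)\,d\chi_i(A)$ are nonnegative combinations of cycle torques.

For $v\in\mathbb R^3$, the function $f_v(A,B)=\max v\cdot A\,\Gamma(A^TB)$ is bounded and upper semicontinuous. If $B_i\to B$, the portmanteau theorem gives

$$\limsup_i\int f_v(A,B_i)\,d\chi_i(A)\le\int f_v(A,B)\chi(A)\,dA=v\cdot(\chi*\Gamma)(B).$$

Since this holds for every $v$, the sets at $B_i$ shrink to the point $(\chi*\Gamma)(B)$. Compactness of $\mathcal B$ makes the convergence uniform. ∎

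The next lemma lets us discard the torque of a full cycle.

**Lemma 4.** *We have $1*m_n=0$. If $\mathcal C$ is full, then $1*\Gamma_{\mathcal C}=0$ and $-\Gamma_{\mathcal C}\in\mathcal V$.*

**Proof.** The integral $\int h_{QB}(An)\,dA$ does not depend on $Q\in SO(3)$. Differentiating with (3) gives $1*m_n=0$.

In a full cycle, every depth is an affine function of finitely many support values $h_B(n')$. It therefore suffices to show, for unit vectors $n$ and $n'$, that

$$\int h_B(An')\,m_{An}(B)\,dA=0. \tag{9}$$

Put $\Phi(Q)=\int h_B(An')\,h_B(Q^TAn)\,dA$, and let $Z$ be a half-turn exchanging $n$ and $n'$. The substitution $A\mapsto QAZ$ gives $\Phi(Q)=\Phi(Q^T)$. Thus $t\mapsto\Phi(e^{t\hat\omega})$ is even. By (3) and dominated convergence, its derivative at $0$ exists and is the product of $\omega$ with the integral in (9). This proves (9).

Finally, $\chi*(-\Gamma_{\mathcal C})=(\max\chi-\chi)*\Gamma_{\mathcal C}$, which lies in $\mathcal W$ by Lemma 3. ∎

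We now make the position compute a function of the hull. A *signed loop* is a closed geodesic polygon $b(t)$ on the unit sphere, with a sign $\sigma=\pm1$ on each edge. Let $\Psi$ be the set of the resulting functions

$$\psi(B)=-\oint\sigma\,h_B(\sigma\dot b)\,dt .$$

For a unit vector $n$ and a frame $a$, also define

$$u_{n,a}(B)=h_B(n)-\sum_i(n\cdot a_i)h_B(a_i),\qquad U_{n,a}=m_n-\sum_i(n\cdot a_i)\,m_{a_i}.$$

Both are invariant under translation of $B$. Since $u_{n,a}(B)=h_{B+p_a(B)}(n)$, the values $u_{n,a}(B)$ determine $B$ up to translation.

**Lemma 5.**

*(a) $\Psi$ is an additive group. Two members of $\mathcal B$ have the same value under every $\psi\in\Psi$ exactly when they are translates.*

*(b) For all $\psi\in\Psi$, $v\in\mathbb R$, $n$ and $a$, the map $-(\psi-v)_+U_{n,a}$ lies in $\mathcal V$.*

**Proof.** (a) Traversing an edge backward with the opposite sign negates its contribution. Hence $-\Psi=\Psi$, and any loop can be based at any point by adding a path and its reverse. Concatenation then gives sums.

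Translating $B$ by $x$ changes $\psi$ by $-\oint x\cdot\dot b\,dt=0$. Conversely, suppose that $B$ and $B'$ have the same values, and put $f=h_B-h_{B'}$. Given $v_1+v_2+v_3=0$, choose a unit vector $b$ orthogonal to all three. Take the loop with positive signs whose vertices are the normalizations of $b$, $b+sv_1$ and $b+s(v_1+v_2)$. Dividing by $s$ and letting $s\downarrow0$ gives

$$f(v_1)+f(v_2)+f(v_3)=0.$$

The case $v_3=0$ shows that $f$ is odd, so $f$ is additive. Being continuous, it is linear, which means that $B$ and $B'$ are translates.

(b) Base the loop of $\psi$ at $n$, and subdivide it at points $n=b_0,b_1,\dots,b_q=n$. Write

$$b_j=\cos\alpha_j\,b_{j-1}+\sin\alpha_j\,t_j,$$

where $t_j$ is the unit tangent at $b_{j-1}$. Let $\sigma_j$ be the sign of this arc.

Start from the home position of the frame $-a$. Apply a full push $(n,c_0)$, followed by full pushes $(\sigma_jt_j,c_j)$ for $j=1,\dots,q$. Let $p^j$ be the position after push $j$. Then $b_0\cdot p^0=c_0-h_B(n)$. For $j\ge1$, push $j$ preserves the component along $b_{j-1}$ and overwrites the component along $t_j$. Therefore

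$$b_j\cdot p^j=\cos\alpha_j\,(b_{j-1}\cdot p^{j-1})+\sigma_j\sin\alpha_j\,\big(c_j-h_B(\sigma_jt_j)\big).$$

The levels $c_j$ do not depend on $B$. Solving the recursion gives $n\cdot p^q+h_B(n)=c_*+\tilde\psi(B)$, where $c_*$ is a constant and

$$\tilde\psi(B)=\Big(1-\prod_j\cos\alpha_j\Big)h_B(n)-\sum_j\Big(\prod_{i>j}\cos\alpha_i\Big)\sigma_j\sin\alpha_j\,h_B(\sigma_jt_j).$$

As the mesh tends to zero, the products tend to one and $\tilde\psi\to\psi$ uniformly on $\mathcal B$.

Next apply the *test push* $(n,c_*+v)$, whose depth is $\lambda=(\tilde\psi-v)_+$. Finish with a reset of the frame $-a$ that is full both with and without the test. Call this cycle $\mathcal C'$, and let $\mathcal C$ be the full cycle obtained by omitting the test.

The test moves the position by $-\lambda n$. It therefore changes the depths of the next three pushes, whose normals are $a_i$, by $-\lambda\,n\cdot a_i$. After those pushes, the two runs coincide. Wherever the faces are single points,

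$$\Gamma_{\mathcal C'}-\Gamma_{\mathcal C}=-(\tilde\psi-v)_+U_{n,a}.$$

The left side lies in $\mathcal V$ by Lemmas 3 and 4. Letting the mesh tend to zero proves (b). ∎

A *steering law* is a continuous map $X:\mathcal B\to\mathbb R^3$ with the following properties.

- **(S1)** $X$ has the same value on translates.
- **(S2)** $X(B)\cdot\omega=0$ whenever all the sets $e^{t\hat\omega}B$ are translates of $B$.
- **(S3)** The maps $Q\mapsto X(QB)$ on $SO(3)$ have a common Lipschitz constant.

Condition (S2) only excludes spin about an axis of revolution.

**Theorem 6.** *For every steering law $X$ and every $\eta>0$, there are $N>0$ and a cycle $\mathcal C$, ending with a standard reset, such that*

$$|\gamma/N-X(B)|\le\eta\qquad\text{for all }B\in\mathcal B,\ \gamma\in\Gamma_{\mathcal C}(B).$$

**Proof.** *Step 1: arbitrary multipliers.* Since $e^\psi=\int_{\mathbb R}(\psi-v)_+e^v\,dv$, Lemma 5(b) gives

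$$Y_A=-e^\psi U_{An,Aa}\in\mathcal V\qquad\text{for all }A\in SO(3).$$

For continuous $\chi'\ge0$, the vector $(\chi'*Y_A)(B)$ is jointly continuous in $(A,B)$. Its integral against any continuous $\chi(A)\ge0$ thus lies in the closed cone $\mathcal W$. By Fubini's theorem,

$$\int\chi(A)\,Y_A\,dA=-e^\psi\,(\chi*U_{n,a})\in\mathcal V.$$

This map is continuous, so it lies in $\mathcal W$. Because $1*U_{n,a}=0$, we may add a constant to $\chi$. The conclusion therefore holds for $\chi$ of any sign.

By Lemma 5(a), the span of the functions $e^\psi$ is an algebra that contains the constants and separates translation classes. These classes form a compact metric space, the image of $B\mapsto B+p_0(B)$. The Stone–Weierstrass theorem now gives

$$f\cdot(\chi*U_{n,a})\in\mathcal W \tag{10}$$

for every continuous translation-invariant real function $f$.

*Step 2: all directions.* Fix $B$, and let $\omega$ be orthogonal to all the vectors $(\chi*U_{n,a})(B)$. For $Q=e^{t\hat\omega}$, we have

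$$(\chi*U_{n,a})(QB)=Q\,\big(\chi(Q\,\cdot)*U_{n,a}\big)(B),$$

so $\omega$ is also orthogonal to all these vectors at $QB$. By (3), every function $\int\chi(A)\,u_{n,a}(A^Te^{t\hat\omega}B)\,dA$ is constant in $t$. Hence every $u_{n,a}(e^{t\hat\omega}B)$ is constant, and the sets $e^{t\hat\omega}B$ are translates of $B$.

By (S2), $X(B)$ is thus a linear combination of the vectors $(\chi*U_{n,a})(B)$. The same combination approximates $X$ near the translation class of $B$. A partition of unity and (10) give $X\in\mathcal W$.

*Step 3: a single cycle.* Choose cycles $\mathcal C_j$ and weights $w_j\ge0$ whose combined torque is within $\eta/2$ of $X$. For each $j$, reset to the home position of $\mathcal C_j$ and then repeat $\mathcal C_j$ a total of $\lfloor Nw_j\rfloor$ times. End with a standard reset. The added resets and the rounding contribute a torque that is bounded independently of $N$. A large $N$ gives the claim. ∎

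### 3.3 Impedance Control as an Emulator of Pose Feedback

Let $X$ be a steering law and let $s_f>0$. A controller that could see the hull could execute

$$\frac{dQ}{ds}=\widehat{X(QB_h)}\,Q,\qquad Q(0)=I, \tag{11}$$

and then move the hull to its home position. The resulting correction is

$$E_X(B_h)=\big(Q(s_f),\ p_0(Q(s_f)B_h)\big),$$

which is continuous in $B_h$. The next theorem obtains it without seeing the hull.

**Theorem 7.** *Suppose that Assumptions 1 and 2 hold. For every $\varepsilon>0$, there are $\kappa$ and a reference on an interval $[0,t_f]$, depending only on $\mathcal B,X,s_f,\varepsilon$, such that for high damping*

$$\|g_d(t_f)^{-1}g(t_f)-E_X(B_h)\|_F\le\varepsilon\qquad\text{for every }B_h\in\mathcal B .$$

*The reference consists of one reset followed by copies of one cycle. If it is prolonged by a given $C^2$ path of finite duration, then for high damping the bound persists for as long as no further contact force acts.*

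**Proof.** Take $\mathcal C$ and $N$ from Theorem 6, for a small $\eta$. Use a standard reset followed by $q$ copies of $\mathcal C$, and set $\kappa=qN/s_f$. We first study quasi-static motions as $q\to\infty$. Constants in $O(\cdot)$ may depend on $\mathcal C$, but not on the copy or the hull.

Suppose that a copy starts with hull $B$ and $|p_e-p_0(B)|\le1$. By Lemma 2, the hull turns by $O(1/\kappa)$ during the copy, and the positions follow the ideal pushes up to $O(1/\kappa)$. The ideal run ends exactly at $p_0(B)$, regardless of its starting position. The same reasoning applies to the initial reset. By induction, every copy starts and ends with

$$p_e=p_0(R_eB_h)+O(1/\kappa). \tag{12}$$

In particular, $p_e$ is bounded throughout, uniformly in $q$. We choose the parking level high enough that no contact occurs there.

By (12) and Lemma 2, the integral of $\ell$ over push $j$ is $\lambda_j(B)+O(1/\kappa)$. We claim that, for large $\kappa$, every copy satisfies

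$$\Big|\frac{\kappa}{N}\int\omega\,dt-X(B)\Big|\le2\eta. \tag{13}$$

Otherwise, take counterexamples with $\kappa\to\infty$ and starting hulls converging to some $B$. By (6), the integrated friction torques vanish in the limit. The moments occurring in push $j$ accumulate only in the convex set $m_{n_j}(B)$. By (5), every limit of $\kappa\int\omega\,dt$ therefore lies in $\Gamma_{\mathcal C}(B)$, which contradicts Theorem 6.

Since $N/\kappa=s_f/q$, one copy gives

$$R_e^+=R_e+\frac{s_f}{q}\big(X(R_eB_h)+\xi\big)^{\wedge}R_e+O(q^{-2}),\qquad|\xi|\le2\eta .$$

This is a perturbed Euler scheme for (11). By (S3) and the discrete Gronwall inequality, its final error is at most $C\eta+O(1/q)$, where $C$ depends only on $X$ and $s_f$. Choose $\eta$ small and then $q$ large. Together with (12), this proves the bound, with $\varepsilon/2$, for all quasi-static motions.

If the theorem failed, there would be admissible counterexamples with $\beta\to\infty$, $\delta\to0$ and converging hulls. Lemma 1 and the continuity of $E_X$ exclude them. ∎

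## 4. Alignment Results

### 4.1 Alignment from an Unknown Grasp

Let $H_1,\dots,H_J$ be the convex hulls of $J$ parts, no two of them related by a rigid motion. Place the origin of each at its circumcenter, and let

$$\mathcal S_j=\{S\in SO(3):SH_j=H_j\}.$$

A grasp $k\in SE(3)$ gives $B_h=kH_j$. The pose of the part in the desired frame is then $Ek$.

Give $SO(3)/\mathcal S_j$ the metric induced by the bi-invariant one, and let $\mathcal O_j$ be the complement of the cut locus of the identity coset. This set is open and has full measure. If $\mathcal S_j$ is trivial, it consists of the rotations by less than $\pi$.

**Theorem 8.** *Suppose that Assumptions 1 and 2 hold. For each $j$, let $\mathcal G_j\subset SE(3)$ be a compact set of grasps whose rotations project into $\mathcal O_j$. For every $\varepsilon>0$, there are $\kappa$ and a single reference such that, for high damping,*

$$\min_{S\in\mathcal S_j}\big\|E(t_f)\,k-(S,p_0(H_j))\big\|_F\le\varepsilon\qquad\text{for all }j\text{ and }k\in\mathcal G_j. \tag{14}$$

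*The bound persists along contact-free prolongations, as in Theorem 7.*

**Proof.** Let $\mathcal B$ consist of the sets $AH_j+x$, with $A\in SO(3)$ and $x$ in a large closed ball about the origin.

In normal coordinates, $\mathcal O_j$ is star-shaped. The radial segments from the origin to the projection of $\mathcal G_j$ form a compact subset of it. Multiply the vector field $y\mapsto-y$ by a cutoff equal to one on this subset. This gives a smooth field on $SO(3)/\mathcal S_j$ whose flow contracts the projection of $\mathcal G_j$ uniformly to the identity coset.

Define $X(AH_j+x)$ as the spatial angular velocity of least norm that induces this field at $A\mathcal S_j$. Since the hulls are noncongruent, $X$ is well defined, and it is a steering law. For $k=(A,x)$,

$$E_X(kH_j)\,k=\big(Q(s_f)A,\ p_0(Q(s_f)AH_j)\big).$$

For large $s_f$, the rotation $Q(s_f)A$ is uniformly close to $\mathcal S_j$. Theorem 7 completes the proof. ∎

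For an asymmetric hull, one may take $X(AH+x)=-(A-A^T)^\vee$. This is the negative of the rotational error vector of Seo et al. (2023), evaluated on the unmeasured orientation of the part.

Theorem 8 also yields assembly. Suppose that the symmetries of the hull are symmetries of the part, and that the fixture stands outside the region used for pushing. Let $\gamma(t)$ be a $C^2$ path of the part that starts at rest at the nominal aligned pose, with zero acceleration. Suppose that its clearance exceeds a suitable multiple of $\varepsilon$, depending on the size of the part. The prolongation $g_d=\gamma\cdot(I,p_0(H_j))^{-1}$ then executes the path without collision, for every grasp in $\mathcal G_j$.

### 4.2 Logarithmic Cost of Accuracy

**Theorem 9.** *In Theorem 8, let $J=1$ and let $\mathcal S_1$ be finite. Then $\kappa$ can be chosen independently of $\varepsilon\in(0,1]$, and at most $C\log(2/\varepsilon)$ pushes are needed. The constant $C$ depends only on $H_1$ and $\mathcal G_1$. The thresholds $\beta_0,\delta_0$ may depend on $\varepsilon$.*

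**Proof.** Put $H=H_1+p_0(H_1)$. For each nonzero twist $(v,\omega)$, there are $n$ and $\xi\in F_H(n)$ with $n\cdot(v+\omega\times\xi)>0$. Otherwise, the velocity field of the twist would lie in the tangent cone of $H$ at every point, so its forward flow would map $H$ into itself. An isometry of a compact set into itself is onto, so $\mathcal S_1$ would be infinite.

By compactness, finitely many pairs $(n_j,\xi_j)$ serve all unit twists with a uniform margin. A *round* consists of the pushes $(n_j,h_H(n_j))$.

Choose $E_*=(R_*,p_*)$ with $E_*k=(S,p_0(H_1))$ for some $S\in\mathcal S_1$, and put $B_*=R_*B_h=H-p_*$. Write

$$R_e=e^{\hat\phi}R_*,\qquad p_e=p_*+y,\qquad x=(y,\phi).$$

Below, $c$ and $C$ are positive constants independent of large $\kappa$ and of the grasp. The protrusions

$$d_j=n_j\cdot y+h_B(n_j)-h_{B_*}(n_j)$$

are Lipschitz in $x$, and they satisfy $d_j\ge n_j\cdot(y+\phi\times(\xi_j-p_*))-\rho|\phi|^2$. Since $p_*$ is bounded, a sufficiently small $r_0$ gives

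$$\max_jd_j\ge c|x|\qquad\text{whenever }|\phi|\le r_0. \tag{15}$$

Consider a quasi-static round that starts at $x_0$ and keeps $|\phi|\le r_0$. By Lemma 2, a push of depth $\lambda_j$ moves $x$ by at most $C\lambda_j$, while $\lambda_j\le C|x|$ at its start. Thus $|x|\le C|x_0|$ during the round. For the index that attains (15) at $x_0$, we have $\lambda_j\ge c|x_0|-C\sum_{i<j}\lambda_i$. Consequently,

$$c|x_0|\le\sum_j\lambda_j\le C|x_0|. \tag{16}$$

Take the Lyapunov function $W=\frac12|y|^2+\frac\kappa2|\phi|^2$, for which $\dot W=y\cdot\dot p_e+\kappa\,\phi\cdot\omega$. If $r\in F_B(n_j)$, then $e^{-\hat\phi}r\in B_*$, and hence

$$n_j\cdot y+\phi\cdot(r\times n_j)\ge d_j-\rho|\phi|^2 .$$

During push $j$, equations (5) and (6) therefore give

$$\dot W\le-\ell d_j+C\ell\,(r_0+\kappa^{-1/2})|x| .$$

Since $-\dot d_j\le2\ell$, we have $\int\ell d_j\,dt\ge\lambda_j^2/4$. By (16), for small $r_0$ and large $\kappa$, a round gives

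$$W^+\le W-c|x_0|^2\le(1-c/\kappa)\,W. \tag{17}$$

If $W\le\kappa r_0^2/8$ at the start of a round, then $|\phi|\le r_0/2$. During the round, $\phi$ moves by at most $C|x_0|/\kappa\le Cr_0/\sqrt\kappa<r_0/2$. The restriction $|\phi|\le r_0$ is thus maintained, and (17) can be iterated.

The proofs of Theorems 7 and 8 provide a fixed reference, with $\kappa$ as large as required here, after which all quasi-static motions satisfy $|x|\le r_0/2$ for a suitable $S$. By (17), a further $O(\log(2/\varepsilon))$ rounds give (14) with $\varepsilon/2$. Lemma 1 transfers the bound to admissible motions. ∎

### 4.3 Necessity of the Exceptional Grasps

The admissible motions depend on the part only through its hull, so the symmetry in (14) cannot be removed. Some grasps must also be excluded.

**Proposition 10.** *Fix any reference and gains, and consider the grasps $(A,0)$ with $A\in SO(3)$. If $R_e(t;A)$ is continuous in $(t,A)$, then the final orientations $R_e(t_f;A)A$ fill $SO(3)$.*

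**Proof.** The maps $A\mapsto R_e(t;A)A$ form a homotopy starting at the identity. The final map has degree one, so it is onto. ∎

For an asymmetric hull, Theorem 8 allows every bound below $\pi$ on the rotation error. Under continuous dependence, Proposition 10 excludes the bound $\pi$.

**Remark 11.** Comments on the controller.

1. The geometric error is used whenever the hand turns. With the Cartesian error $(\dot p-\dot p_d,\ \omega^s-\omega_d^s)$, free motion freezes $p-p_d$ instead of $R_d^T(p-p_d)$. A stored correction then fails to rotate with the reference.
2. High damping need not mean high force. For rigid contact and $\tilde C$ linear in the velocity, slow the reference by a factor $s$, divide $K_d$ by $s$, and divide $K_p,K_R$ by $s^2$. The paths are unchanged, and the contact forces are divided by $s^2$.
3. The correction is stored in the damper, and a positive stiffness eventually erases it. This is why the theorems concern a finite horizon, with $\beta_0$ depending on the horizon and the stiffness.

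## 5. Conclusion and Future Works

Under the stated assumptions, contact with a plane can replace a sensor of the convex hull for the purpose of turning a part. A geometric impedance controller with constant gains can therefore align a part of any shape, up to hull symmetry, from nearly every bounded grasp. The reference does not depend on the inertia or on the friction coefficient.

Two restrictions deserve further study. The cancellation in Lemma 4 uses pushes from all directions, whereas a real gripper hides one side of the part. In addition, the proof gives no useful bound on the length of the global stage or on the space that it needs. Short cycles that use a restricted set of directions would make the method practical.

## Appendix A

### A.1 Derivation of the high-damping limit (Lemma 1)

Stop each motion when $|p_e|$ first reaches $\varrho+1$, or when its contact-free prolongation ends. Until then, $f_g$ and $V_d^*$ are bounded and $|\dot V_d^*|\le C(1+|e_V|)$. Here $C$ denotes constants independent of $\beta$ and of $\delta\le1$.

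*Estimates.* By Assumption 1, equation (2) reads

$$d(\tilde Me_V)+(\beta De_V+f_g-\tilde C^Te_V)\,dt=d\Pi .$$

Let $\zeta$ be absolutely continuous, with $|\zeta|\le C$ and $|\dot\zeta|\le C(1+|e_V|)$. Integration by parts gives

$$\Big|\int_{[0,t]}\zeta\cdot d\Pi-\beta\int_0^t\zeta\cdot De_V\Big|\le C\Big(1+|e_V(t^+)|+\int_0^t|e_V|^2\Big). \tag{A.1}$$

The energy $\mathcal E=\frac12e_V^T\tilde Me_V+P$ satisfies

$$d\mathcal E=-\beta\,e_V^TDe_V\,dt+(\bar V^b-V_d^*)\cdot d\Pi. \tag{A.2}$$

Integrate (A.2), and use (C3), (A.1) with $\zeta=V_d^*$, and Young's inequality. For large $\beta$, this yields

$$|e_V(t^+)|^2+\beta\int_0^t|e_V|^2\le C\beta. \tag{A.3}$$

For $\zeta=-(R^Tz,0)$, condition (C2) gives $\zeta\cdot d\Pi=d\nu$. Hence $\nu/\beta$ and $|\Pi|/\beta$ have bounded mass.

*Convergence.* Extend $E$ as a constant after its stopping time. Along a subsequence, the stopping times converge to some $t_*$, $e_V$ converges weakly in $L^2$, and $E$ converges uniformly. The limit satisfies (1) and does not penetrate the table on $[0,\min(t_*,t_f)]$. By (A.1) and (A.3),

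$$\Pi/\beta\rightharpoonup De_V\,dt\qquad\text{on }(0,t_*). \tag{A.4}$$

In particular, the limit is constant after $t_f$.

*The contact cone.* Let $t<\min(t_*,t_f)$ be a Lebesgue point of $e_V$. Let $\Sigma$ be the compact convex set, possibly empty, of wrenches allowed by (C2) with $\delta=0$ at the limit pose. Suppose that $\zeta_0\cdot w<0$ for all $w\in\Sigma$.

The wrenches allowed along the sequence, at times tending to $t$, accumulate only in $\Sigma$. Thus $\zeta_0\cdot d\Pi\le0$ on a fixed neighborhood of $t$ for all late terms, and (A.4) gives $\zeta_0\cdot De_V(t)\le0$. Such vectors $\zeta_0$ are dense in the polar cone of $\Sigma$, since we may add a small positive multiple of $(R^Tz,0)$. Therefore $De_V(t)$ lies in the cone generated by $\Sigma$.

*Passivity.* Multiply (A.2) by $\varphi/\beta$, where $\varphi\ge0$ is a test function on $(0,t_*)$, and integrate. The term $\beta^{-1}\int\dot\varphi\,\mathcal E$ tends to zero by (A.3). Applying (C3) to the superlevel sets of $\varphi$ gives

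$$\beta^{-1}\int\varphi\,\bar V^b\cdot d\Pi\le\delta\int|\dot\varphi|\to0.$$

Weak lower semicontinuity and (A.4) then give $\int\varphi\,(e_V+V_d^*)\cdot De_V\le0$. This completes (4).

The limit is thus quasi-static up to $\min(t_*,t_f)$ and constant afterward, so it satisfies $|p_e|\le\varrho$. By uniform convergence, late terms never reach $\varrho+1$. ∎

### A.2 Derivation of the push estimates (Lemma 2)

We express forces, and moments about the hand origin, in the desired frame. Contact occurs only while this frame translates along $n$.

By (C2), the normal forces reduce to a force $-\ell n$ at a point $r\in F_B(n)$. The friction forces lie in the plane of the table. They have a resultant $F_t\perp n$ and a moment of the form

$$\tau_t=h_B(n)\,n\times F_t+\tau_n\,n .$$

Equation (4) becomes $\dot p_e=-\ell n+F_t$ and $\kappa\omega=-\ell\,r\times n+\tau_t$, which is (5). In particular, $\kappa\,\omega\cdot n=\tau_n$.

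The material point at $r$ touches the table and cannot cross it. Wherever $E$ is differentiable, its normal velocity is therefore zero, and the normal force does no work. The inequality in (4) reduces to

$$|F_t|^2+\omega\cdot\tau_t\le0 .$$

It follows that $\kappa|\omega|^2\le\rho\ell|\omega|$ and

$$|F_t|^2+\tau_n^2/\kappa\le\rho|\omega||F_t| .$$

Hence $|\omega|\le\rho\ell/\kappa$, $|F_t|\le\rho|\omega|\le\theta\ell$ and $|\tau_n|\le\rho\sqrt\theta\,\ell$. These bounds imply (6).

The support value $h_B(n)$ changes at a rate of at most $\rho|\omega|\le\theta\ell$. Thus $|\dot d+\ell|\le\theta\ell$, and $d$ is nonincreasing. It decreases only during contact, when $d\ge0$, and it is at most zero at the bottom of the push. Its total decrease is therefore $\lambda=(d_0)_+$. Integration gives

$$(1-\theta)\int\ell\,dt\le\lambda\le(1+\theta)\int\ell\,dt,$$

and the last claim follows from $\theta\le\frac12$. ∎
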